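\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\epsilon}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{Sharp Noise Calibration and Convergence Rates for\\ Sufficient Dimension Reduction with a Stochastic Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic neural network (StoNet) of Liang, Sun and Liang performs nonlinear sufficient dimension reduction by adding noise to the hidden layers of a deep network. Its theory concerns the approximation of the deterministic network and the convergence of an adaptive stochastic gradient Hamiltonian Monte Carlo algorithm. We give sharp results on both questions. For approximation, we remove a product of all subsequent layer widths from the noise condition, and obtain a condition that is also necessary for ReLU networks with non-centered responses. For training with learning rate $\eps_k$ and step size $\gamma_k$ on a compact parameter space, we show that the parameters, in every $L^p$, and the latent variables, in 2-Wasserstein distance, converge at the rate $\sqrt{\gamma_k/\eps_k}+\eps_k$. We prove matching lower bounds. The analysis needs no log-concavity and no assumption on a Poisson equation, and it covers deep tanh StoNets, whose Hessians are unbounded. We also show that the originally proposed choice $\gamma_k\asymp\eps_k$ cannot give mean-square convergence except in degenerate models.
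\end{abstract}

\section{Introduction}

Given a response $Y$ and a high-dimensional input $X$, nonlinear sufficient dimension reduction (SDR) seeks a low-dimensional representation $Z$ of $X$ such that
\[
Y\perp\!\!\!\perp X\mid Z .
\]
Liang, Sun and Liang \cite{LSL} took for $Z$ the last hidden layer of a StoNet, a neural network whose noisy layers form a Markov chain. Their justification has two parts.

The first part says that the StoNet has asymptotically the same loss as the underlying deep neural network (DNN). It requires the noise in the early layers to be exponentially small in the depth. The same requirement is still used in the recent work \cite{KSL}.

The second part concerns training by an adaptive stochastic gradient Hamiltonian Monte Carlo (SGHMC) algorithm. Theorem 3.1 of \cite{LSL} states a mean squared error of order $\gamma_k$ when $\gamma_k\asymp\eps_k$. It assumes bounds on the solution of a Poisson equation that do not depend on the learning rate, although the sampler needs about $1/\eps_k$ steps to mix. Theorem 3.2 of \cite{LSL} bounds the 2-Wasserstein error of the latent variables, but along any fixed schedule that bound tends to infinity with $k$. Both theorems require a globally Lipschitz gradient, which fails for tanh StoNets with two or more hidden layers.

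\paragraph{Our contribution} has three parts.
(i) We determine how much noise a StoNet can carry while approximating the DNN (Theorem \ref{t:loss}).
(ii) For the training recursion with a projection step, we prove convergence of both the parameters and the latent variables at the rate $\sqrt{\gamma_k/\eps_k}+\eps_k$, which is $k^{-1/3}$ for the best schedule (Theorems \ref{t:theta} and \ref{t:W2}). A further result needs no condition on the shape of the likelihood (Theorem \ref{t:stat}).
(iii) We show that the rate is sharp, that $\gamma_k$ must decay faster than $\eps_k$, and that the projection cannot be omitted (Theorem \ref{t:sharp}). In particular, the faster rate stated in \cite{LSL} does not hold under the schedule proposed there.

\paragraph{Other related works.}
The analysis in \cite{LSL} builds on \cite{Deng} and \cite{GGZ}. The closest result we know that tracks the dependence of the Poisson equation on the learning rate is \cite{SOUL}. It treats projected stochastic approximation with an overdamped sampler and a Lipschitz gradient, and bounds an averaged objective gap with a bias term of order $\sqrt{\eps_k}$. Kinetic particle methods for latent variable models are analysed under strong convexity in \cite{OA}.

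More is known when the parameter is fixed. For nonconvex targets with Lipschitz gradients, \cite{CR,AS} give uniform-in-time $\W_2$ bounds for SGHMC with discretization error of order $\eps^{1/4}$. For the Euler scheme with exact gradients, first-order bounds beyond convexity are known in $\W_1$ \cite{SW,LWY}; see \cite{YZ} for a $\W_1$ analysis of a stochastic gradient splitting scheme. Paulin and Whalley \cite{PW} obtain first order in $\W_2$ for that splitting scheme under strong convexity. Our $\W_2$ bound is of first order in $\eps_k$ while allowing stochastic gradients, a nonconvex target and a moving parameter.

The idea of absorbing the gradient noise into the injected Gaussian noise is taken from \cite{PW}, who also give a version based on stochastic localization. We implement it through the filtering equations of \cite{FKK}. Changing measure along an auxiliary process appears in \cite{GGZ} and, in another form, in \cite{ACZ}. We also use the Poisson correction of \cite{BMP}, the Lyapunov function of \cite{MSH}, and the Moreau envelope argument of \cite{DD}.

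\section{Noise Calibration for the StoNet}

\subsection{The StoNet}

A StoNet with $h$ hidden layers of widths $d_1,\dots,d_h$ is the model
\begin{equation}\label{e:stonet}
Y_1=b_1+w_1X+e_1,\qquad Y_i=b_i+w_i\Psi(Y_{i-1})+e_i\quad(2\le i\le h+1),\qquad Y=Y_{h+1}.
\end{equation}
The $e_i\sim N(0,\sigma_i^2I_{d_i})$ are independent, and $\Psi$ applies an activation $\psi$ to each coordinate. Let $\theta$ collect the weights and biases, and put $Y_{mis}=(Y_1,\dots,Y_h)$ and $e=(e_1,\dots,e_h)$. Write $\mu_\theta(X,e)=b_{h+1}+w_{h+1}\Psi(Y_h)$. The DNN has the regression function $\mu_\theta(X,0)$. By the Markov property, $Y\perp\!\!\!\perp X\mid Y_h$.

\subsection{Approximation of the DNN Loss}

\begin{assumption}\label{a:A}
The parameter space $\Theta$ lies in the Euclidean ball of radius $r$ about $0$, and $\psi$ is $c'$-Lipschitz. The radius, depth, widths and noise levels may all depend on the sample size $n$.
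\end{assumption}

Fix the data $(X^{(i)},Y^{(i)})$, $i\le n$, and let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. When $Y_{mis}$ is generated by \eqref{e:stonet} at the parameter $\theta$,
\[
\log\pi(Y,Y_{mis}\mid X,\theta)=\log\phi_{\sigma_{h+1}}\big(Y-\mu_\theta(X,e)\big)+\sum_{k\le h}\log\phi_{\sigma_k}(e_k).
\]
The last sum does not involve $\theta$, and it diverges as the noise vanishes. It must therefore be subtracted in the statement of \cite[Theorem 2.1]{LSL}. Let $f_i(\theta,e)=\phi_{\sigma_{h+1}}(Y^{(i)}-\mu_\theta(X^{(i)},e))$, and let $e^{(i)}$ be independent copies of $e$. We compare both the complete-data loss, centered in this way, and the observed-data loss with the DNN loss:
\[
D_n^{\rm com}=\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\log\frac{f_i(\theta,e^{(i)})}{f_i(\theta,0)}\Big|,\qquad
D_n^{\rm obs}=\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\log\frac{\E f_i(\theta,e)}{f_i(\theta,0)}\Big|.
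\]
Define
\[
A_n=\max_{k\le h}\frac{\sqrt{d_k}\,\sigma_k}{\sigma_{h+1}}\Big(\frac{c'r}{\sqrt{h+1-k}}\Big)^{h+1-k},\qquad
R_n^2=\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\frac{|Y^{(i)}-\mu_\theta(X^{(i)},0)|^2}{\sigma_{h+1}^2}.
\]

\begin{theorem}\label{t:loss}
Under Assumption \ref{a:A}, the following hold with absolute constants $c,C>0$.
\begin{enumerate}
\item[(i)] $D_n^{\rm obs}\le C\{R_nA_n+(1+R_n^2)A_n^2\}$. With probability at least $1-he^{-n/2}$, also $D_n^{\rm com}\le C(R_nA_n+A_n^2)$.
\item[(ii)] Let $\psi$ be the ReLU, with $c'=1$, and let $\Theta$ be the whole ball. Suppose that $\bar y=|n^{-1}\sum_iY^{(i)}|/\sigma_{h+1}$ is positive. Then $D_n^{\rm obs}\ge c\bar y\min(A_n,\bar y)$. With probability at least $1-CR_n^2/(n\bar y^2)$, also $D_n^{\rm com}\ge c\bar yA_n$.
\end{enumerate}
\end{theorem}

Thus, if $R_n$ is bounded and $\log h=o(n)$, both discrepancies vanish in probability when $A_n\to0$. In the setting of (ii) with $\bar y$ bounded below, this condition is also necessary, and $A_n$ is the exact rate.

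For fixed $r$ and $\sigma_{h+1}$, it suffices that $\max_kd_k\sigma_k^2\to0$, since $(c'r/\sqrt m)^m$ is bounded in $m$. The condition in \cite{LSL,KSL} is
\[
h\,d_{h+1}\Big(\prod_{i=k+1}^hd_i^2\Big)d_k\sigma_k^2\to0 .
\]
At constant width $d$, the latter forces $\sigma_1=o(d^{1/2-h})$, whereas Theorem \ref{t:loss} allows $\sigma_k=o(d^{-1/2})$ in every layer.

\section{Adaptive SGHMC on Two Time Scales}

\subsection{The Algorithm}

Let $F(z,\theta)$ be an energy for latent variables $z\in\R^d$, and write $\nabla F$ for its gradient in $z$. Fix a friction $\eta>0$ and an inverse temperature $\beta>0$, and put $\sigma_0=\sqrt{2\eta/\beta}$. For an update direction $H(z,\theta)$, define
\[
\pi_\theta(dz,dv)\propto e^{-\beta(F(z,\theta)+|v|^2/2)}\,dz\,dv,\qquad \bar H(\theta)=\int H(z,\theta)\,d\pi_\theta .
\]
For the StoNet, $z$ collects the latent variables of all observations, $\beta=1$, $F$ is the negative complete-data log-likelihood, and $H=-\nabla_\theta F$. By Fisher's identity, $\bar H$ is then the gradient of the observed-data log-likelihood.

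We study the recursion analysed in \cite[Section 3.2]{LSL}, followed by the Euclidean projection $\Pi$ onto $\Theta$:
\begin{equation}\label{e:alg}
\begin{aligned}
v_{k+1}&=(1-\eta\eps_{k+1})v_k-\eps_{k+1}\{\nabla F(z_k,\theta_k)+\xi_{k+1}\}+\sigma_0\sqrt{\eps_{k+1}}\,g_{k+1},\\
z_{k+1}&=z_k+\eps_{k+1}v_k,\\
\theta_{k+1}&=\Pi\big(\theta_k+\gamma_{k+1}\{H(z_{k+1},\theta_k)+\zeta_{k+1}\}\big).
\end{aligned}
\end{equation}
Here $g_k\sim N(0,I_d)$, and $\xi_k,\zeta_k$ are subsampling errors. The two sequences may have different exponents:
\begin{equation}\label{e:steps}
\eps_k=\frac{C_\eps}{c_e+k^\alpha},\qquad\gamma_k=\frac{C_\gamma}{c_g+k^{\alpha'}},\qquad C_\eps,C_\gamma>0,\quad c_e,c_g\ge0 .
\end{equation}

\subsection{Convergence Analysis}

\noindent\emph{Notations:} Let $s_k=(z_k,v_k)$, let $\mathcal L(s_k)$ be its law, and put
\[
\rho_k=\gamma_k/\eps_k,\qquad a_k=\sqrt{\rho_k}+\eps_k .
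\]

Assumptions \ref{b:model}--\ref{b:mean} are stated in the supplementary material. Assumption \ref{b:model} admits the smooth dissipative models of \cite{LSL}, as well as tanh and sigmoid StoNets of any depth, on a compact convex $\Theta$. Assumption \ref{b:noise} asks for centered noise with moments of all orders. Assumption \ref{b:steps} is $0<\alpha<\alpha'\le1$. Assumption \ref{b:mean} is the stability condition of \cite{LSL} for the mean field at a point $\theta^*$.

\begin{theorem}\label{t:theta}
Under Assumptions \ref{b:model}--\ref{b:mean}, for every $p\ge2$ there is a constant $C_p$ such that
\[
\big(\E|\theta_k-\theta^*|^p\big)^{1/p}\le C_p\big(\sqrt{\gamma_k/\eps_k}+\eps_k\big),\qquad k\ge1 .
\]
In particular, $\theta_k\to\theta^*$ almost surely.
\end{theorem}

\begin{theorem}\label{t:W2}
Under Assumptions \ref{b:model}--\ref{b:mean}, there is a constant $C$ such that
\[
\W_2\big(\mathcal L(s_k),\pi_{\theta^*}\big)\le C\big(\sqrt{\gamma_k/\eps_k}+\eps_k\big),\qquad k\ge1 .
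\]
\end{theorem}

The SDR predictors $Y_h$ are coordinates of $z_k$, so they converge to their posterior law at the same rate. The best exponents are $\alpha=1/3$ and $\alpha'=1$, which give $a_k\asymp k^{-1/3}$. The next theorem shows that these results are sharp.

\begin{theorem}\label{t:sharp}
\begin{enumerate}
\item[(i)] There is a model satisfying Assumptions \ref{b:model}(a), \ref{b:noise} and \ref{b:mean} with $\delta=1$ that has the following property. For every schedule allowed by Assumptions \ref{b:steps} and \ref{b:mean}, there is $c>0$ such that, for all large $k$,
\[
\E|\theta_k-\theta^*|\ge ca_k,\qquad \W_2(\mathcal L(s_k),\pi_{\theta^*})\ge ca_k .
\]
\item[(ii)] Consider the setting of \cite{LSL}: $\Theta=\R^{d_\theta}$, $\alpha'=\alpha\in(0,1)$, $\zeta_k=0$, and condition (a) of Assumption \ref{b:model}. Replace the moment conditions in Assumption \ref{b:noise} by $\E(|s_0|^2+|\theta_0|^2)<\infty$ and $\E[|\xi_{k+1}|^2\mid\cF_k]\le C(1+|z_k|^2+|\theta_k|^2)$. If $\E|\theta_k-\theta^*|^2\to0$, then $H(z,\theta^*)=0$ for every $z$.
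\item[(iii)] There are a model and a schedule satisfying all of Assumptions \ref{b:model}--\ref{b:mean}, except that $\Theta=\R$, for which $\theta_k\to\infty$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

By (ii), the conclusion of \cite[Theorem 3.1]{LSL} can hold only when the update at $\theta^*$ vanishes for every value of the latent variables. This never happens for a StoNet, because the $b_1$-component of $H$ is a nonconstant affine function of $z$.

For a StoNet, Assumption \ref{b:mean} holds when $\Theta$ is a small ball about a local maximizer of the likelihood with negative definite Hessian. The last theorem dispenses with this assumption. It applies to every tanh or sigmoid StoNet, every dataset and every compact convex $\Theta$.

\begin{theorem}\label{t:stat}
Suppose that Assumptions \ref{b:model}--\ref{b:steps} hold and that $\bar H=\nabla\ell$ on $\Theta$. Let $\mathcal R(\theta)=|\theta-\Pi(\theta+\bar H(\theta))|$, which vanishes exactly at the stationary points of the problem $\max_\Theta\ell$. Then
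\[
\sum_{k\le K}\gamma_k\,\E\mathcal R(\theta_k)^2\le C\Big(1+\sum_{k\le K}\gamma_ka_k^2\Big).
\]
For $\alpha=1/5$ and $\alpha'=3/5$, this gives $\min_{k\le K}\E\mathcal R(\theta_k)^2=O(K^{-2/5}\log K)$.
\end{theorem}

\section{Conclusion}

We have found the noise level at which a StoNet approximates a DNN, and the rate at which its training recursion converges. The hidden noise need not be exponentially small in the depth. On the other hand, the parameter step size must decay strictly faster than the learning rate of the sampler.

The constants in Section 3 depend on the model, including $n$ and the $\sigma_i$, and we have not tracked this dependence. Our upper bounds use more moments of the subsampling noise than \cite{LSL} assumes; this is no restriction for the full-data recursion treated in its proofs. Like the theory in \cite{LSL}, ours concerns recursion \eqref{e:alg}, and does not cover implementations that restart the sampler at each iteration.

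\appendix
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{assumption}{0}\renewcommand{\theassumption}{B\arabic{assumption}}

\bigskip\noindent{\large\bf Supplementary Material}\medskip

Section \ref{S:loss} proves Theorem \ref{t:loss}. Section \ref{S:upper} states the assumptions for the algorithm and proves Theorems \ref{t:theta}, \ref{t:W2} and \ref{t:stat}. Section \ref{S:lower} proves Theorem \ref{t:sharp}.

\section{Proof of Theorem \ref{t:loss}}\label{S:loss}

The following lemma is the reason that no factor of $h$ is lost.

\begin{lemma}\label{l:sum}
Let $t_i\ge0$ be finitely many numbers with $\sum_it_i\le1$, and let $q_m=m^mt_1\cdots t_m$. Then $\sum_m\sqrt{q_m}$ is bounded by an absolute constant.
\end{lemma}

\begin{proof}
Let $m<l$ and $S=t_1+\dots+t_m$. The AM--GM inequality gives
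\[
q_m\le S^m\le1,\qquad q_l\le l^l\Big(\frac Sm\Big)^m\Big(\frac{1-S}{l-m}\Big)^{l-m}.
\]
The product of these bounds is largest at $S=2m/(m+l)$. Hence $q_mq_l\le e^{mf(l/m)}$, where $f(x)=\log4+x\log x-(1+x)\log(1+x)$. We have $f(1)=0$ and $f'(x)=-\log(1+1/x)\le-1/(2x)$ for $x\ge1$. Therefore $q_mq_l\le(m/l)^{m/2}$.

The indices below $16$ contribute at most $15$. Among the others, let $m$ maximize $q_m$, so that $\sqrt{q_l}\le(q_lq_m)^{1/4}$ for $l\ge16$. The terms with $l>m$ sum to at most $\int_m^\infty(m/x)^{m/8}dx\le16$. For $16\le l<m$ we have $\sqrt{q_l}\le(l/m)^{l/8}$. This is at most $2^{-l/8}$ if $l\le m/2$, and at most $e^{-(m-l)/16}$ otherwise. Both bounds have bounded sums.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:loss}]
(i) Put $y_i=(Y^{(i)}-\mu_\theta(X^{(i)},0))/\sigma_{h+1}$ and $\Delta_i(e)=(\mu_\theta(X^{(i)},e)-\mu_\theta(X^{(i)},0))/\sigma_{h+1}$. Then
\begin{equation}\label{e:ratio}
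\log\{f_i(\theta,e)/f_i(\theta,0)\}=y_i\cdot\Delta_i(e)-\tfrac12|\Delta_i(e)|^2 .
\end{equation}
Let $\kappa_k=\prod_{j=k+1}^{h+1}c'\|w_j\|_F$. Induction over the layers gives
\[
|\mu_\theta(X,e)-\mu_\theta(X,e')|\le\sum_k\kappa_k|e_k-e'_k|.
\]
Apply Lemma \ref{l:sum} with $t_m=\|w_{h+2-m}\|_F^2/r^2$. For $m=h+1-k$ we have $\kappa_k=(c'r/\sqrt m)^m\sqrt{q_m}$, and hence
\begin{equation}\label{e:amp}
\sup_{\theta\in\Theta}\sum_k\kappa_k\sqrt{d_k}\,\sigma_k\le CA_n\sigma_{h+1}.
\end{equation}

By Gaussian concentration, with probability at least $1-he^{-n/2}$ we have $n^{-1}\sum_i|e_k^{(i)}|^2\le4d_k\sigma_k^2$ for every $k$. On this event, Minkowski's inequality and \eqref{e:amp} give $n^{-1}\sum_i|\Delta_i(e^{(i)})|^2\le CA_n^2$ for every $\theta$. The bound on $D_n^{\rm com}$ follows from \eqref{e:ratio} and the Cauchy--Schwarz inequality.

Likewise $\E|\Delta_i|^2\le CA_n^2$, and $\Delta_i$ is a $CA_n$-Lipschitz function of the standard Gaussian vector $(e_k/\sigma_k)_k$. An $L$-Lipschitz function $f$ of such a vector satisfies $\log\E e^f\le\E f+L^2/2$. Together with Jensen's inequality, this gives
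\[
-C(|y_i|A_n+A_n^2)\le\log\E e^{y_i\cdot\Delta_i-|\Delta_i|^2/2}\le C(|y_i|A_n+|y_i|^2A_n^2).
\]
Averaging over $i$ bounds $D_n^{\rm obs}$.

(ii) Let $k$ attain the maximum in $A_n$, and put $m=h+1-k$. Let $u_k=d_k^{-1/2}(1,\dots,1)^T$. For $k<j\le h$, let $u_j$ be the first basis vector of $\R^{d_j}$. Let $u_{h+1}$ be the unit vector along $\sum_iY^{(i)}$. Set $w_j=(r/\sqrt m)u_ju_{j-1}^T$ for $j>k$, and set all other parameters to zero. Finally, multiply $w_{h+1}$ by $b/A_n$, where $|b|\le A_n$.

This parameter lies in $\Theta$. It gives $\mu_\theta(X,0)=0$ and $\Delta_i(e)=bS(e)u_{h+1}$, where the scalar $S(e)$ depends on neither $i$ nor $b$. Part (i) gives $\E S^2\le C_0$ for an absolute constant $C_0$. Using $\psi(x)\ge x$ in the layers after $k$, we get
\[
\E S\ge\E\psi(N(0,1))=(2\pi)^{-1/2}.
\]
Jensen's inequality now yields $D_n^{\rm obs}\ge b\bar y/\sqrt{2\pi}-C_0b^2/2$ for $0\le b\le A_n$. Take $b=\min(A_n,\bar y/(3C_0))$.

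For the other bound, comparing $b=A_n$ with $b=-A_n$ in \eqref{e:ratio} gives
\[
D_n^{\rm com}\ge A_n\Big|\frac1n\sum_i(y_i\cdot u_{h+1})S(e^{(i)})\Big|.
\]
The average has mean at least $\bar y/\sqrt{2\pi}$ and variance at most $C_0R_n^2/n$. Chebyshev's inequality finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{t:theta}, \ref{t:W2} and \ref{t:stat}}\label{S:upper}

Write $\jp s=1+|s|$. Let $\cF_k$ be generated by the initial values and all noise variables up to step $k$.

\begin{assumption}[Model]\label{b:model}
The set $\Theta$ is compact and convex, and one of the following holds.
\begin{enumerate}
\item[(a)] $\nabla F$ and $H$ are Lipschitz on $\R^d\times\Theta$. For some $\theta^\circ\in\Theta$, $m>0$ and $b\ge0$, we have $z\cdot\nabla F(z,\theta^\circ)\ge m|z|^2-b$ for all $z$.
\item[(b)] $F$ and $H$ are those of the StoNet \eqref{e:stonet}. The functions $\psi(y)$, $\psi'(y)$ and $y\psi'(y)$ are bounded, and $\psi'$ is Lipschitz.
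\end{enumerate}
\end{assumption}

\begin{assumption}[Noise]\label{b:noise}
We have $\theta_0\in\Theta$, and $s_0$ has moments of all orders. The vector $g_{k+1}$ is independent of $(\cF_k,\xi_{k+1},\zeta_{k+1})$. Given $\cF_k$, the errors $\xi_{k+1}$ and $\zeta_{k+1}$ are centered, and
$\E[|\xi_{k+1}|^p+|\zeta_{k+1}|^p\mid\cF_k]\le C_p\jp{s_k}^p$ for every $p\ge2$.
\end{assumption}

This covers exact gradients, and unbiased subsampling of a finite sum whose terms grow at most linearly.

\begin{assumption}[Schedule]\label{b:steps}
In \eqref{e:steps}, $0<\alpha<\alpha'\le1$.
\end{assumption}

\begin{assumption}[Mean field]\label{b:mean}
There are $\theta^*\in\Theta$ and $\delta>0$ such that $(\theta-\theta^*)\cdot\bar H(\theta)\le-\delta|\theta-\theta^*|^2$ on $\Theta$. If $\alpha'=1$, then $C_\gamma\delta\ge1$.
\end{assumption}

The sign here is the one that matches the update in \eqref{e:alg}.

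\subsection{Preliminary Lemmas}

This subsection uses only Assumptions \ref{b:model}--\ref{b:steps}. Constants may depend on the model and the schedule, but not on time or on $\theta\in\Theta$. We write $\|\cdot\|_p$ for the $L^p$ norm. A random vector is $\cO(x)$ if its $L^p$ norm is at most $C_px$ for \emph{every} finite $p$. Such bounds multiply, by H\"older's inequality, and are preserved by conditional expectation.

In case (b), let $Y_i$ now collect layer $i$ over all observations. For each observation,
\[
\nabla_{Y_i}F=\sigma_i^{-2}\{Y_i-b_i-w_i\Psi(Y_{i-1})\}-\sigma_{i+1}^{-2}\,\psi'(Y_i)\odot w_{i+1}^T\{Y_{i+1}-b_{i+1}-w_{i+1}\Psi(Y_i)\},
\]
where $\Psi(Y_0)$ stands for $X$ and $Y_{h+1}$ is observed. Thus
\begin{equation}\label{e:tri}
\nabla_{Y_i}F=\sigma_i^{-2}Y_i+B_i,\qquad|B_i|\le C\jp{Y_{i+1}},\qquad|Y_i\cdot B_i|\le C\jp z .
\end{equation}
The entries of $H$ are sums of layer residuals times bounded Lipschitz functions. Consequently, in both cases and for all $\theta,\theta'\in\Theta$,
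\begin{equation}\label{e:reg}
\begin{gathered}
|\nabla F(z,\theta)|+|H(z,\theta)|\le C\jp z,\qquad z\cdot\nabla F(z,\theta)\ge c|z|^2-C,\\
|\nabla F(z,\theta)-\nabla F(z',\theta')|+|H(z,\theta)-H(z',\theta')|\le C(\jp z+\jp{z'})(|z-z'|+|\theta-\theta'|).
\end{gathered}
\end{equation}
Define
\[
U_\theta(s)=F(z,\theta)-F(0,\theta)+\tfrac14|v+\eta z|^2+\tfrac14|v|^2+C_1 .
\]
By \eqref{e:reg}, for large $C_1$ we have $1\le U_\theta\asymp\jp s^2$. The derivative of $U_\theta$ along the drift $(v,-\eta v-\nabla F)$ is
\begin{equation}\label{e:drift}
-\tfrac\eta2\big(|v|^2+z\cdot\nabla F(z,\theta)\big)\le-cU_\theta+C .
\end{equation}

\begin{lemma}[Moments]\label{l:mom}
$s_k=\cO(1)$.
\end{lemma}

\begin{proof}
In case (a), put $U_k=U_{\theta_k}(s_k)$. The function $U_\theta$ has a Lipschitz gradient, and $|U_\theta(s)-U_{\theta'}(s)|\le C|z||\theta-\theta'|$.

In case (b), let $v^i$ be the velocity of $Y_i$, and set
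\[
U^{[i]}=\frac{|Y_i|^2}{2\sigma_i^2}+\tfrac14|v^i+\eta Y_i|^2+\tfrac14|v^i|^2\quad(i\le h),\qquad U^{[h+1]}=0 .
\]
By \eqref{e:tri}, the derivative of $U^{[i]}$ along the drift is at most $-cU^{[i]}+C(1+U^{[i+1]})$. So for large $K$, the quadratic function $U=1+\sum_iK^iU^{[i]}$ has derivative at most $-cU+C$ for every $\theta$. Put $U_k=U(s_k)$.

In either case, Taylor's formula shows that $\Delta=U_{k+1}-U_k$ satisfies, with $\eps=\eps_{k+1}$,
\[
\E[\Delta\mid\cF_k]\le-c\eps U_k+C\eps+C(\eps^2+\gamma_{k+1})U_k,\qquad
\E[|\Delta|^i\mid\cF_k]\le C_i\big(\eps U_k+\sqrt{\eps U_k}\big)^i .
\]
Expand $(U_k+\Delta)^q$ for an integer $q\ge1$, and use $\gamma_{k+1}=o(\eps)$. For large $k$,
\[
\E[U_{k+1}^q\mid\cF_k]\le(1-c\eps)U_k^q+C\eps U_k^{q-1}\le(1-c\eps/2)U_k^q+C\eps .
\]
All moments are finite at each fixed $k$, so they are bounded.
\end{proof}

Let $T_k=\sum_{i\le k}\eps_i$ and $k(t)=\max\{k:T_k\le t\}$. Write $\eps(t),\rho(t),a(t)$ for the values of the sequences at index $k(t)+1$. Since $T_k\sim C_\eps k^{1-\alpha}/(1-\alpha)$,
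\begin{equation}\label{e:time}
\eps(t)\asymp\jp t^{-\frac{\alpha}{1-\alpha}},\qquad\rho(t)\asymp\jp t^{-\frac{\alpha'-\alpha}{1-\alpha}},\qquad
\sup_{|t'-t|\le2}|\rho(t')-\rho(t)|\le\frac{C\rho(t)}{\jp t}\le C\rho(t)^2 .
\end{equation}
The next lemma replaces the iterates, for all time, by a process in which the discretization error and the gradient noise appear only as a force of size $\eps(t)$.

\begin{lemma}[Auxiliary process]\label{l:shadow}
On an extension of the probability space there are a filtration $\cG_t\supseteq\cF_{k(t)}$, a $\cG$-Brownian motion $W$, and adapted processes $S_t=(Z_t,V_t)$ and $D_t$ such that
\[
dZ_t=V_t\,dt,\qquad dV_t=\{-\eta V_t-\nabla F(z_{k(t)},\theta_{k(t)})-D_t\}\,dt+\sigma_0\,dW_t .
\]
Moreover, $S_t=\cO(1)$, $|D_t|+|Z_t-z_{k(t)}|=\cO(\eps(t))$, and $S_{T_k}-s_k=\cO(\eps_{k+1})$.
\end{lemma}

\begin{proof}
By adding independent Brownian bridges, write $\sqrt{\eps_{k+1}}\,g_{k+1}=B_{T_{k+1}}-B_{T_k}$ for a Brownian motion $B$, and include $(B_t)_{t\le T_k}$ in $\cF_k$. For $t\in[T_k,T_{k+1})$, put
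\[
I_t=\sigma_0(B_t-B_{T_k})-(t-T_k)\xi_{k+1},\qquad\cG_t=\cF_k\vee\sigma(I_u:T_k\le u\le t),\qquad\hat\xi_t=\E[\xi_{k+1}\mid\cG_t].
\]
Define a continuous process $W$ by $\sigma_0\,dW_t=dI_t+\hat\xi_t\,dt$ within each step. It is a $\cG$-martingale with the same bracket as $B$, and hence a $\cG$-Brownian motion.

The filtering equation for a constant signal \cite{FKK} reads
\[
d\hat\xi_t=-\sigma_0^{-1}\operatorname{Cov}(\xi_{k+1}\mid\cG_t)\,dW_t,\qquad\hat\xi_{T_k}=0 .
\]
The covariance has norm at most $\E[|\xi_{k+1}|^2\mid\cG_t]=\cO(1)$. By the Burkholder--Davis--Gundy (BDG) inequality, $\hat\xi_t=\cO(\sqrt{\eps_{k+1}})$. Also $\E[\hat\xi_t\mid\cF_k]=0$.

Put $r_t=I_t-(t-T_k)\{\eta v_k+\nabla F(z_k,\theta_k)\}$. Then $r_t=\cO(\sqrt{\eps_{k+1}})$ and $\E[r_t\mid\cF_k]=\cO(\eps_{k+1})$. The paths $\bar z_t=z_k+(t-T_k)v_k$ and $\bar v_t=v_k+r_t$ interpolate the iterates continuously. Let $(D,Q)$ start at zero and solve
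\[
\dot D=Q+r,\qquad\dot Q=-D-\eta Q+\hat\xi-\eta r .
\]
Substitution shows that $Z=\bar z+D$ and $V=\bar v+Q$ satisfy the stated equations.

It remains to bound $(D,Q)$. The eigenvalues of
\begin{equation}\label{e:J}
J=\begin{pmatrix}0&1\\-1&-\eta\end{pmatrix}
\end{equation}
have negative real parts. With $J$ acting blockwise,
\[
(D_t,Q_t)=\int_0^te^{(t-u)J}(r_u,\hat\xi_u-\eta r_u)\,du .
\]
The part of this integral over $[T_i,T_{i+1}\wedge t]$ is $\cF_{i+1}$-measurable and is $\cO(e^{-c(t-T_i)}\eps_{i+1}^{3/2})$. Its mean given $\cF_i$ is $\cO(e^{-c(t-T_i)}\eps_{i+1}^2)$. The discrete BDG inequality, Minkowski's inequality and \eqref{e:time} give
\[
\|(D_t,Q_t)\|_p\le C_p\Big(\sum_{i\le k(t)}e^{-2c(t-T_i)}\eps_{i+1}^3\Big)^{1/2}+C_p\sum_{i\le k(t)}e^{-c(t-T_i)}\eps_{i+1}^2\le C_p\,\eps(t).
\]
The remaining assertions follow from this and Lemma \ref{l:mom}.
\end{proof}

Let $P_t^\theta$ be the semigroup of
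\begin{equation}\label{e:sde}
dZ_t=V_t\,dt,\qquad dV_t=\{-\eta V_t-\nabla F(Z_t,\theta)+u_t\}\,dt+\sigma_0\,dW_t
\end{equation}
with $u=0$. It is classical that $\pi_\theta$ is invariant, and that the stationary process keeps its law when time and velocity are both reversed. Write $|f|_q=\sup_s|f(s)|/\jp s^q$.

\begin{lemma}[Small forces]\label{l:gir}
Let $S$ solve \eqref{e:sde} on $[t_0,t_0+1]$, with an adapted $u$ and a $\cG_{t_0}$-measurable $\theta\in\Theta$. Suppose that $u_t=\cO(a)$ and $\jp{S_{t_0}}=\cO(K)$, where $a\le CK$. Then there are a process $S'$ and a random variable $R>0$ such that
\[
\E[Rf(S'_{t_0+t})\mid\cG_{t_0}]=P_t^\theta f(S_{t_0}),\qquad0\le t\le1 .
\]
They satisfy $R=\cO(1)$, $R-1=\cO(a)$, $\mathbf 1\{S'\ne S\}=\cO(a^2)$, and $|S_t|+|S'_t|=\cO(K)$. In particular, if $|f|_q\le1$, where $f$ may depend on $\theta$, then
\begin{equation}\label{e:weak}
\E[f(S_{t_0+t})\mid\cG_{t_0}]-P_t^\theta f(S_{t_0})=\cO(aK^q).
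\end{equation}
\end{lemma}

\begin{proof}
Let $u'$ equal $u$ until $\int_{t_0}^t|u|^2$ reaches $1$, and zero afterwards. Let $S'$ solve \eqref{e:sde} with force $u'$, starting at $S_{t_0}$. Put
\[
R=\exp\Big(-\sigma_0^{-1}\int u'\cdot dW-\tfrac12\sigma_0^{-2}\int|u'|^2dt\Big),
\]
with integrals over $[t_0,t_0+1]$. Girsanov's theorem and pathwise uniqueness give the identity.

Since $\int|u'|^2\le1$, we have $R=\cO(1)$, and BDG gives $\log R=\cO(a)$. Hence $|R-1|\le(1+R)|\log R|=\cO(a)$. Next, $\mathbf 1\{S'\ne S\}\le\int|u|^2=\cO(a^2)$; being an indicator, it is also $\cO(a)$. The moment bounds follow from linear growth and Gronwall's inequality. Finally, \eqref{e:weak} follows from the decomposition
\begin{equation}\label{e:split}
f(S_t)-Rf(S'_t)=(1-R)f(S_t)+R\{f(S_t)-f(S'_t)\}. \qedhere
\end{equation}
\end{proof}

\begin{lemma}[Poisson equation]\label{l:poisson}
For each $q\ge1$ there are $C$ and $\lambda<1$ such that
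\begin{equation}\label{e:harris}
|P_l^\theta f-\pi_\theta f|_q\le C\lambda^l|f|_q,\qquad l=0,1,\dots,\quad\theta\in\Theta .
\end{equation}
The map $\bar H$ is Lipschitz on $\Theta$. There are functions $\varphi_\theta$ with
\[
\varphi_\theta-P_1^\theta\varphi_\theta=\int_0^1P_t^\theta H(\cdot,\theta)\,dt-\bar H(\theta),\qquad|\varphi_\theta|_1\le C,\qquad|\varphi_\theta-\varphi_{\theta'}|_2\le C|\theta-\theta'| .
\]
\end{lemma}

\begin{proof}
We use Harris' theorem in the following form \cite{HM,CM}. Suppose that $\mathcal V\ge1$ and $P\mathcal V\le\lambda_0\mathcal V+C$ with $\lambda_0<1$. Suppose also that $\sup_A|P(s,A)-P(s',A)|$ is bounded away from $1$ for $s,s'$ in each sublevel set of $\mathcal V$. Then $P^l$ converges geometrically in the $\mathcal V$-weighted supremum norm, with constants depending only on these data.

By \eqref{e:drift}, It\^o's formula and $|\nabla_vU_\theta|^2\le CU_\theta$, the first condition holds for $P=P_1^\theta$ and $\mathcal V=U_\theta^{q/2}$, uniformly in $\theta$.

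For the second condition, let $P^0$ be the time-one kernel of \eqref{e:sde} with $\nabla F=u=0$. It is a nondegenerate Gaussian kernel. So for $s$ in a fixed ball, $P^0(s,\cdot)\ge c\nu$, where $\nu$ is uniform on the unit ball. On the same ball, Girsanov's theorem bounds ${\rm KL}(P^0(s,\cdot)\,\|\,P(s,\cdot))$ by a constant. The entropy inequality then gives
\[
P^0(s,A)\log\frac1{P(s,A)}\le C+\log2 .
\]
Hence $P(s,A)\ge c'>0$ whenever $\nu(A)\ge1/2$. For any $A$, this applies to $A$ or to its complement, so $|P(s,A)-P(s',A)|\le1-c'$. This proves \eqref{e:harris}.

The operator $\Gamma_\theta=\sum_{l\ge0}(P_l^\theta-\pi_\theta)$ is therefore bounded for each $|\cdot|_q$. View the diffusion with parameter $\theta'$, started at $s$, as a solution of \eqref{e:sde} with parameter $\theta$ and $u=\cO(|\theta-\theta'|\jp s)$. Then \eqref{e:weak} gives
\[
|(P_t^\theta-P_t^{\theta'})f|_{q+1}\le C|\theta-\theta'||f|_q,\qquad t\le1 .
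\]
The identity $\pi_\theta-\pi_{\theta'}=\pi_\theta(P_1^\theta-P_1^{\theta'})\Gamma_{\theta'}$ now yields $|\pi_\theta f-\pi_{\theta'}f|\le C|\theta-\theta'||f|_q$. With \eqref{e:reg}, this shows that $\bar H$ is Lipschitz.

Let $f_\theta$ be the right side of the Poisson equation. Then $\pi_\theta f_\theta=0$, $|f_\theta|_1\le C$, and $|f_\theta-f_{\theta'}|_2\le C|\theta-\theta'|$. Set $\varphi_\theta=\Gamma_\theta f_\theta$. The last bound follows from
\[
\varphi_\theta-\varphi_{\theta'}=(\pi_{\theta'}-\pi_\theta)\varphi_{\theta'}+\Gamma_\theta\{f_\theta-f_{\theta'}+(P_1^\theta-P_1^{\theta'})\varphi_{\theta'}\}. \qedhere
\]
\end{proof}

We now follow the parameter over unit intervals of time. Put $\vartheta_j=\theta_{k(j)}$. Since $\theta_{k+1}-\theta_k=\cO(\gamma_{k+1})$,
\begin{equation}\label{e:slow}
\theta_k-\vartheta_j=\cO(\rho(j)),\qquad k(j)\le k\le k(j+1).
\end{equation}

\begin{lemma}[Descent over one unit of time]\label{l:block}
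Let $p\ge2$, let $N\ge0$ be Lipschitz on $\R^{d_\theta}$, and let $\Lambda\in C^1(\R^{d_\theta})$ satisfy
\[
\Lambda\circ\Pi\le\Lambda,\qquad|\nabla\Lambda|\le CN^{p-1},\qquad|\nabla\Lambda(\theta)-\nabla\Lambda(\theta')|\le C(N(\theta)+|\theta-\theta'|)^{p-2}|\theta-\theta'| .
\]
Put $y_j=\|N(\vartheta_j)\|_p$. There are numbers $c_j$ with $|c_j|\le C\rho(j)y_j^{p-1}$ such that $w_j=\E\Lambda(\vartheta_j)+c_j$ satisfies, for large $j$,
\[
w_{j+1}\le w_j+\rho(j)\,\E[\nabla\Lambda(\vartheta_j)\cdot\bar H(\vartheta_j)]+C\rho(j)\{a(j)y_j^{p-1}+a(j)^2y_j^{p-2}+a(j)^p\}.
\]
\end{lemma}

\begin{proof}
Write $\vartheta,\rho,a,y$ for the values at $j$. We have $\rho\le a^2$ and $\eps(j)+\rho\le Ca$. By H\"older's inequality, $\E[N(\vartheta)^i|\cO(x)|]\le Cxy^i$ for $0\le i<p$.

For $k(j)\le k<k(j+1)$, the hypotheses and \eqref{e:slow} give
\[
\Lambda(\theta_{k+1})\le\Lambda(\theta_k)+\gamma_{k+1}\nabla\Lambda(\vartheta)\cdot\{H(z_{k+1},\theta_k)+\zeta_{k+1}\}+\gamma_{k+1}\{N(\vartheta)^{p-2}\cO(\rho)+\cO(\rho^{p-1})\}.
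\]
The term containing $\zeta_{k+1}$ has mean zero. The expected remainders sum to at most $C\rho^2(y^{p-2}+\rho^{p-2})$. By Lemma \ref{l:shadow}, \eqref{e:reg}, \eqref{e:time} and \eqref{e:slow},
\[
\sum_k\gamma_{k+1}H(z_{k+1},\theta_k)=\rho\Big\{\int_j^{j+1}H(Z_t,\vartheta)\,dt+\cO(a)\Big\}.
\]
The two incomplete steps at the ends contribute $\cO(\rho\,\eps(j))$, which is included.

On $[j,j+1]$, the process $S$ solves \eqref{e:sde} with parameter $\vartheta$ and force
\[
u_t=\nabla F(Z_t,\vartheta)-\nabla F(z_{k(t)},\theta_{k(t)})-D_t=\cO(a).
\]
Apply \eqref{e:weak} to $H(\cdot,\vartheta)$ and to $\varphi_\vartheta$. By the Poisson equation,
\[
\E\Big[\int_j^{j+1}H(Z_t,\vartheta)\,dt\Bigm|\cG_j\Big]=\bar H(\vartheta)+\varphi_\vartheta(S_j)-\E[\varphi_\vartheta(S_{j+1})\mid\cG_j]+\cO(a).
\]
Define $c_j=\rho(j)\E[\nabla\Lambda(\vartheta_j)\cdot\varphi_{\vartheta_j}(S_j)]$. By Lemma \ref{l:poisson}, \eqref{e:time} and \eqref{e:slow},
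\[
\big|\rho\,\E[\nabla\Lambda(\vartheta)\cdot\varphi_\vartheta(S_{j+1})]-c_{j+1}\big|\le C\rho^2(y^{p-1}+y^{p-2}+\rho^{p-2}).
\]
Adding these estimates and using $\rho^{p-1}\le Ca^p$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:theta}}

\begin{proof}
Apply Lemma \ref{l:block} with $N(\theta)=|\theta-\theta^*|$ and $\Lambda=N^p$. Then $w_j=y_j^p+c_j$, and Young's inequality gives $|c_j|\le C\sqrt{\rho(j)}\,(y_j^p+a(j)^p)$. By Assumption \ref{b:mean} and Young's inequality, for large $j$,
\[
w_{j+1}\le w_j-\tfrac34p\delta\rho(j)y_j^p+C\rho(j)a(j)^p\le\big(1-\tfrac12p\delta\rho(j)\big)w_j+C\rho(j)a(j)^p .
\]
By \eqref{e:time}, $a(j)\asymp j^{-\kappa}$ for some $0<\kappa\le1/2$. If $\alpha'<1$, then $j\rho(j)\to\infty$. If $\alpha'=1$, then $j\rho(j)\to C_\gamma/(1-\alpha)>1/\delta$. In both cases there is $c>0$ such that $\frac12p\delta\rho(j)\ge p\kappa/j+c\rho(j)$ for large $j$.

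Since $(1-p\kappa/j)j^{-p\kappa}\le(j+1)^{-p\kappa}$, induction gives $w_j\le Kj^{-p\kappa}$ for a sufficiently large $K$. Hence $y_j\le Ca(j)$, and \eqref{e:slow} extends the bound to all $k$. Almost sure convergence follows from the Borel--Cantelli lemma, taking $p$ so large that $\sum_ka_k^p<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{t:W2}}

A weighted total variation bound of order $a$ would give only $\W_2\le C\sqrt a$. We therefore split the error into a density of size $a$ and a measure of weighted mass $a^2$.

\begin{proof}
Write $\pi=\pi_{\theta^*}$, $P_l=P_l^{\theta^*}$ and $K_l(s,\cdot)=P_l(s,\cdot)-\pi$. For a signed measure, put $\|\mu\|_*=\int\jp s^2d|\mu|$.

\emph{Step 1: decay in two norms.} By \eqref{e:harris},
\begin{equation}\label{e:d1}
\|\mu K_l\|_*\le C\lambda^l\|\mu\|_* .
\end{equation}
The measure $M(ds,ds')=\pi(ds)|K_l|(s,ds')$ is unchanged when $s$ and $s'$ are exchanged and both velocities are reversed. The usual Schur test therefore gives
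\[
\Big|\int f\,K_lg\,d\pi\Big|^2\le\int f(s)^2\frac{\jp{s'}^2}{\jp s^2}\,dM\int g(s')^2\frac{\jp s^2}{\jp{s'}^2}\,dM\le C\lambda^{2l}\|f\|_{L^2(\pi)}^2\|g\|_{L^2(\pi)}^2 .
\]
So the map sending $f$ to the $\pi$-density of $(f\pi)K_l$ has norm at most $C\lambda^l$ on $L^2(\pi)$. Its norm on $L^\infty(\pi)$ is at most $2$. By the Riesz--Thorin theorem, after increasing $\lambda<1$,
\begin{equation}\label{e:d2}
\|d((f\pi)K_l)/d\pi\|_{L^4(\pi)}\le C\lambda^l\|f\|_{L^4(\pi)} .
\end{equation}

\emph{Step 2: the error over one unit of time.} Fix $t_0\in[0,1)$; all constants below are uniform in $t_0$. Let $\nu_j=\mathcal L(S_{t_0+j})$ and $\tilde a_j=a(t_0+j)$. By Theorem \ref{t:theta} and Lemma \ref{l:shadow}, $S$ solves \eqref{e:sde} with parameter $\theta^*$ and $u_t=\cO(a(t))$.

Apply Lemma \ref{l:gir} on $[t_0+j-1,t_0+j]$, and put $q_j(s)=\E[1-R\mid S_{t_0+j}=s]$. By \eqref{e:split},
\[
\nu_j-\nu_{j-1}P_1=q_j\nu_j+\mu_j,\qquad\|q_j\|_{L^4(\nu_j)}\le C\tilde a_j,\qquad\|\mu_j\|_*\le C\tilde a_j^2 .
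\]
Split $\nu_j=(\nu_j\wedge2\pi)+(\nu_j-2\pi)_+$, and let $E_j=\|(\nu_j-2\pi)_+\|_*$, which is finite. The measure $q_j(\nu_j\wedge2\pi)$ has a $\pi$-density of $L^4(\pi)$ norm at most $C\tilde a_j$. By the Cauchy--Schwarz inequality and $S_t=\cO(1)$,
\[
\|q_j(\nu_j-2\pi)_+\|_*\le\Big(\int q_j^2\jp s^2d\nu_j\Big)^{1/2}\sqrt{E_j}\le C\tilde a_j\sqrt{E_j}.
\]

\emph{Step 3: summation.} We have
\[
\nu_j-\pi=\nu_0K_j+\sum_{i=1}^j(\nu_i-\nu_{i-1}P_1)K_{j-i}.
\]
Use \eqref{e:d2} for the parts $q_i(\nu_i\wedge2\pi)$, and \eqref{e:d1} for all the others. Since $\tilde a_j$ decays like a power of $j$, we obtain $\nu_j=(1+G_j)\pi+M_j$, where
\[
\pi(G_j)=0,\qquad\|G_j\|_{L^4(\pi)}\le C\tilde a_j,\qquad\|M_j\|_*\le C\tilde a_j^2+C\sum_{i=1}^j\lambda^{j-i}\tilde a_i\sqrt{E_i}.
\]
The inequality $(G_j-1)_+\le G_j^2$ gives
\[
E_j\le\pi(\jp s^2G_j^2)+\|M_j\|_*\le C\tilde a_j^2+\|M_j\|_* .
\]
Thus $x_l=\max_{1\le j\le l}E_j/\tilde a_j^2$ satisfies $x_l\le C+C\sqrt{x_l}$, and is bounded in $l$. Consequently $\|M_j\|_*\le C\tilde a_j^2$.

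\emph{Step 4: transport.} Let $\nu'_j$ be the probability measure proportional to $(1+G_j)_+\pi$. Since
\[
0\le(1+G_j)_+-(1+G_j)\le\min(|G_j|,G_j^2),
\]
its normalizing constant lies in $[1,1+C\tilde a_j^2]$. It follows that $\|\nu_j-\nu'_j\|_*\le C\tilde a_j^2$ and $\chi^2(\nu'_j\|\pi)\le C\tilde a_j^2$. We use three known facts.
\begin{itemize}
\item For probability measures, $\W_2(\nu,\nu')^2\le2\int|s|^2d|\nu-\nu'|$ \cite[Theorem 6.15]{Vil}.
\item A probability measure $e^{-\Phi(s)}ds$ with $s\cdot\nabla\Phi(s)\ge c|s|$ outside a ball satisfies a Poincar\'e inequality \cite{BBCG}. By \eqref{e:reg}, this applies to $\pi$.
\item If $\pi$ has Poincar\'e constant $C_P$, then $\W_2(\nu',\pi)^2\le2C_P\chi^2(\nu'\|\pi)$ \cite{Liu}.
\end{itemize}
They give $\W_2(\nu_j,\pi)\le C\tilde a_j$. Finally, choose $t_0+j=T_k$ and use $S_{T_k}-s_k=\cO(\eps_{k+1})$.
\end{proof}

\subsection{Proof of Theorem \ref{t:stat}}

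\begin{proof}
Let $L>0$ be a Lipschitz constant of $\bar H$, and let
\[
\Lambda(\theta)=\min_{\vartheta\in\Theta}\{-\ell(\vartheta)+L|\vartheta-\theta|^2\}.
\]
The minimized function is strongly convex. So the minimizer $\hat\theta$ is unique and Lipschitz in $\theta$, and $\nabla\Lambda(\theta)=2L(\theta-\hat\theta)$. Also $\Lambda\circ\Pi\le\Lambda$. Hence Lemma \ref{l:block} applies with $p=2$ and $N(\theta)=|\theta-\hat\theta|$.

For $\theta\in\Theta$, the optimality of $\hat\theta$ gives $\bar H(\hat\theta)\cdot(\theta-\hat\theta)\le-2LN^2$. Therefore $\nabla\Lambda(\theta)\cdot\bar H(\theta)\le-2L^2N^2$. The numbers $w_j$ are bounded, so summing the lemma and using Young's inequality gives
\[
\sum_{j\le l}\rho(j)y_j^2\le C+C\sum_{j\le l}\rho(j)a(j)^2 .
\]
Optimality also means that $\hat\theta=\Pi(\hat\theta+\bar H(\hat\theta)+2L(\theta-\hat\theta))$, which implies $\mathcal R\le(2+3L)N$. The theorem follows from \eqref{e:slow}, because the step sizes in the $j$th unit interval sum to a quantity of order $\rho(j)$.
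\end{proof}

\section{Proof of Theorem \ref{t:sharp}}\label{S:lower}

\begin{proof}[Proof of (i)]
Let $z=(z',z'')\in\R^2$ and $\theta=(\theta',\theta'')\in[-2,2]^2$. Take $\beta=1$, $\xi_k=\zeta_k=0$, $s_0\sim N(0,I_4)$, and
\[
F=\tfrac12(z')^2+\tfrac12(z''-|\theta'|)^2,\qquad H=(z',|z'|)-\theta .
\]
Then $\bar H(\theta)=\theta^*-\theta$ with $\theta^*=(0,\sqrt{2/\pi})$. This point is interior. By Theorem \ref{t:theta} and Markov's inequality, the correction made by $\Pi$ at step $k$ is $\cO(k^{-q})$ for every $q$.

Fix $k_0$ with $\gamma_{k_0}<1$, and put $\omega_{i,k}=\prod_{l=i+1}^k(1-\gamma_l)$. Since $\alpha'<1$ or $C_\gamma\ge1$, we have, for $0\le q<1$ and large $k$,
\begin{equation}\label{e:avg}
\omega_{k_0,k}\le\frac Ck,\qquad\sum_{k_0<i\le k}\gamma_i\omega_{i,k}\,i^{-q}\asymp k^{-q},\qquad\sum_{k_0<i\le k}\gamma_i\omega_{i,k}^2\ge\frac{1-\omega_{k_0,k}^2}2 .
\end{equation}

\emph{Bias.} The pair $(z'_k,v'_k)$ is centered Gaussian. Write its covariance as $I+\Sigma_k$. With $J$ as in \eqref{e:J}, we have $\Sigma_0=0$ and
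\[
\Sigma_{k+1}=(I+\eps_{k+1}J)\Sigma_k(I+\eps_{k+1}J)^T+\eps_{k+1}^2JJ^T .
\]
Here $JJ^T$ is positive definite. For large $k$, products of the matrices $I+\eps_iJ$ over the last unit of time have bounded inverses. Keeping only the contributions from that interval gives $\Sigma_k\succeq c\eps_kI$. Hence $\E|z'_k|\ge\sqrt{2/\pi}+c\eps_k$. The function $|z'|$ is 1-Lipschitz, and $\theta''_k$ averages its values with the weights in \eqref{e:avg}. Therefore
\begin{equation}\label{e:bias}
\W_2(\mathcal L(s_k),\pi_{\theta^*})\ge c\eps_k,\qquad\E\theta''_k-\sqrt{2/\pi}\ge c\eps_k .
\end{equation}

\emph{Fluctuation.} Put $x_k=\theta'_k+\rho_k(v'_k+\eta z'_k)$. We have $|\rho_{k+1}-\rho_k|\le C\rho_k/k\le C\gamma_k\rho_k$. Substitution in \eqref{e:alg} then gives
\[
x_{k+1}=(1-\gamma_{k+1})x_k+\sigma_0\sqrt{\rho_{k+1}\gamma_{k+1}}\,g'_{k+1}+\cO(\gamma_k(\rho_k+\eps_k)),
\]
where $g'$ is the first coordinate of $g$. By \eqref{e:avg}, $\theta'_k$ is a centered Gaussian variable of variance at least $c\rho_k$, plus $\cO(\rho_k+\eps_k)$. Thus $\E|\theta'_k|\ge c\sqrt{\rho_k}-C\eps_k$ for large $k$.

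The vector $m_k=\E(z''_k-|\theta'_k|,\,v''_k)$ satisfies $m_{k+1}=(I+\eps_{k+1}J)m_k+O(\gamma_k)$. In a suitable norm, $\|I+\eps J\|\le1-c\eps$ for small $\eps$, so $m_k=O(\rho_k)$. Since $z''$ is centered under $\pi_{\theta^*}$,
\[
\W_2(\mathcal L(s_k),\pi_{\theta^*})\ge\E z''_k\ge c\sqrt{\rho_k}-C\eps_k .
\]
Combining each of these two bounds with \eqref{e:bias} proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that $\E|\theta_k-\theta^*|^2\to0$, and let $U=U_{\theta^*}$. The force differs from $\nabla F(z_k,\theta^*)$ by at most $C|\theta_k-\theta^*|$. So \eqref{e:drift} and Taylor's formula give, for large $k$,
\[
\E U(s_{k+1})\le(1-c\eps_{k+1})\E U(s_k)+C\eps_{k+1}.
\]
Hence $\sup_k\E|s_k|^2<\infty$.

Fix $t>0$. Let $(Z^{(k)}_u,V^{(k)}_u)$ be the unforced diffusion \eqref{e:sde} with parameter $\theta^*$, started at $s_k$ and driven by $B_{T_k+u}-B_{T_k}$. Here $B$ is as in the proof of Lemma \ref{l:shadow}. On $[T_k,T_k+t]$, the accumulated gradient noise has variance $O(\eps_k)$. Gronwall's inequality therefore gives
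\[
\sup_{u\le t}\E|z_{k(T_k+u)}-Z_u^{(k)}|^2\le C_t\Big(\eps_k+\sup_{i\ge k}\E|\theta_i-\theta^*|^2\Big)\to0 .
\]
Since $\gamma_k/\eps_k\to C_\gamma/C_\eps$ and $H$ is Lipschitz,
\[
\theta_{k(T_k+t)}-\theta_k-\frac{C_\gamma}{C_\eps}\int_0^tH(Z_u^{(k)},\theta^*)\,du\to0\quad\text{in }L^2 .
\]
It follows that $\E\Phi_t(s_k)\to0$, where $\Phi_t(s)=\E_s|\int_0^tH(Z_u,\theta^*)\,du|$ is continuous and nonnegative.

Let $\nu$ be a weak limit point of $\mathcal L(s_k)$. Then $\nu(\Phi_t)=0$ for every $t$. So there is a starting point $s$ with $\Phi_t(s)=0$ for all rational $t$. By continuity of paths, $H(Z_1,\theta^*)=0$ almost surely from this point. By Girsanov's theorem, the law of $Z_1$ is equivalent to a nondegenerate Gaussian law. Hence the continuous function $H(\cdot,\theta^*)$ vanishes identically.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $d=1$, $\beta=1$ and $\xi_k=\zeta_k=0$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[0.99,1.01]$, and equal to $0$ outside $[0.98,1.02]$. Put $f(z,\theta)=\theta\chi(z/\theta)$ for $\theta>0$, and $f=0$ otherwise. This function is Lipschitz on $\R^2$. Define
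\[
F(z,\theta)=\tfrac12z^2-\int_0^zf(y,\theta)\,dy,\qquad H(z,\theta)=2f(z,\theta)-\theta .
\]
The integral lies in $[0,0.04\,\theta^2]$. So for $\theta>0$,
\[
\pi_\theta(f\ne0)\le0.04\,\theta e^{-0.44\theta^2}\le\tfrac14 .
\]
Thus $\theta\bar H(\theta)\le-\theta^2/2$ on $\R$, and $F(z,0)=z^2/2$ is dissipative.

Take $\alpha=1/3$, $\alpha'=2/3$, $c_e=c_g=0$, $z_0=\theta_0>0$ and $v_0=0$. Consider first the linear recursion in which $f$ is replaced by $\theta$. There $\theta_k=\theta_0\prod_{i\le k}(1+\gamma_i)\to\infty$, and $x_k=(z_k-\theta_k,v_k)$ satisfies
\[
x_{k+1}=(I+\eps_{k+1}J)x_k+\big(-\gamma_{k+1}\theta_k,\ \sigma_0\sqrt{\eps_{k+1}}\,g_{k+1}\big),\qquad x_0=0 .
\]
If $C_\eps\le1$ is small, then $x_k$ is Gaussian with bounded covariance, and $|\E x_k|\le C\rho_1\theta_k$. Choose $C_\gamma$ so that $C\rho_1\le0.002$. The probability that $|x_k|>0.005\,\theta_k$ for some $k$ is then at most $C\sum_ke^{-c\theta_k^2}$, which is below $1/2$ for large $\theta_0$.

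Outside this event, $z_k/\theta_k$ and $z_{k+1}/\theta_k$ lie in $[0.99,1.01]$ for every $k$. The linear recursion then coincides with \eqref{e:alg}, and $\theta_k\to\infty$.
\end{proof}

\end{document}
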